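# Stochastic approximations of differential inclusions without martingale noise: almost sure convergence and the law of the limit set

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a differential inclusion that satisfies basic conditions and has a global attractor, a stochastic approximation is shown, almost surely, either to diverge to infinity or to converge to the chain recurrent part of the attractor. It suffices that each update be unbiased and have a locally bounded $p$-th moment, $p>1$, given the current iterate alone, and that the step sizes be nonsummable with summable $p$-th powers. There is no conditioning on the past, and the sample paths need not track solutions of the inclusion. Divergence can be excluded by deterministic step sizes that depend on the inclusion and the moment bound. When a vanishing bias is allowed, the laws of the limit sets of almost surely bounded approximations are characterized up to an arbitrarily small error in total variation.

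*Keywords:* Differential inclusions, stochastic approximation, chain recurrence, Lyapunov methods, weak martingales, invariant measures.

## 1. INTRODUCTION

This paper studies a recursion $x_{k+1}=x_k+h_{k+1}\hat f_{k+1}$ that approximates a differential inclusion $\dot x\in F(x)$. The inclusion satisfies the usual basic conditions and has a global attractor, whose chain recurrent part is denoted $\mathcal R$. The customary link between the recursion and the inclusion is that the mean of $\hat f_{k+1}$, given the entire past, belongs to $F(x_k)$. Under this condition, Teel et al. (2025, Theorem 2 and Corollary 1) prove almost sure convergence to $\mathcal R$. They also assume locally bounded conditional second moments, $\sum h_k=\infty$, $\sum h_k^2<\infty$, and almost surely bounded iterates.

We show that the past can be removed from that theorem. There are three main results.

1) Suppose that the mean of $\hat f_{k+1}$ *given only $x_k$* belongs to $F(x_k)$, that its $p$-th moment given $x_k$ is locally bounded for some $p>1$, and that $\sum h_k=\infty$ and $\sum h_k^p<\infty$. Then almost every sample path diverges to infinity or converges to $\mathcal R$. Moreover, the expected length of the path in any compact set disjoint from $\mathcal R$ is finite (Theorem 2). A vanishing bias is permitted, and the conditioning may be on a sufficiently accurate rounding of $x_k$.

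2) For every such $F$ and every such moment bound, however fast they grow, there are deterministic step sizes for which every unbiased approximation converges to $\mathcal R$ almost surely, from any initial condition (Theorem 1 and Corollary 1).

3) The limit set of an almost surely bounded approximation is a random compact connected subset of $\mathcal R$, from which one can select a point whose law is invariant for the inclusion. Conversely, if a vanishing bias is permitted, every such random set is a limit set with probability as close to one as desired, for any step sizes as in 1) (Theorem 3).

The general theory of stochastic approximation of differential inclusions is due to Benaïm et al. (2005), who extend the ODE method described in Kushner and Clark (1978) and Benaïm (1999). They show that bounded sample paths asymptotically follow solutions of the inclusion, so that limit sets are internally chain transitive. Nguyen and Yin (2023) and, for hybrid systems, Goebel and Teel (2026) also compare sample paths with solutions. No such comparison can prove Theorem 2. In Example 1 below, an unbiased approximation converges with high probability to a point that is not an equilibrium.

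For martingale noise with bounded $p$-th moments, $p\ge 2$, Benaïm et al. (2005, Proposition 1.4) require $\sum h_k^{1+p/2}<\infty$. The condition $\sum h_k^p<\infty$ is obtained by Nguyen et al. (2026) for martingale noise and a Lipschitz vector field with one equilibrium and a Lyapunov function of quadratic growth. They also show that this condition is sharp for power-law step sizes. Theorem 2 reaches it for general inclusions and without martingales. However, Theorem 2 does not contain the results of Benaïm et al. (2005), which need no global attractor and use unconditional moment bounds.

Boundedness of the iterates is usually secured by growth conditions, as in Ramaswamy and Bhatnagar (2017), Vidyasagar (2023) and Teel et al. (2025). Alternatives are truncations, as in Chen and Zhu (1986), and state-dependent step sizes, as in Kamal (2012). Theorem 1 uses none of these, but its step sizes may be extremely small.

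Our approach takes from Teel et al. (2025) the idea of applying the Morse–Lyapunov functions of Li and Wang (2012) directly to the iterates. Conditioning on the present value alone appears in the study of weak and very weak martingales; see Berman (1976) and Hayes (2005). Supermartingale convergence and stopping times are not available in that setting, so we use Lyapunov functions only in expectation. We return to sample paths through a version of the crossing argument familiar from gradient methods, as in Bertsekas and Tsitsiklis (2000). The necessity part of Theorem 3 adapts the closed-measure method of Bianchi and Rios-Zertuche (2021).

## 2. A STOCHASTIC RECURSION

Consider random vectors $x_k\in\mathbb R^n$, $k\ge0$, and deterministic step sizes $h_k>0$, and write

$$\Delta_k:=x_{k+1}-x_k=h_{k+1}\hat f_{k+1}.\tag{1}$$

Set $\tau_k:=h_1+\dots+h_k$, with $\tau_0=0$. The sequence is compared with the differential inclusion

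$$\dot x\in F(x).\tag{2}$$

**Assumption 1.** (Basic conditions) The mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$ has a closed graph, is locally bounded, and has nonempty convex values. □

Let $\mathbb B$ be the closed unit ball. For $\beta\ge0$, define the compact convex set $F^\beta(x):=\operatorname{con}F(x+\beta\mathbb B)+\beta\mathbb B$. Two elementary properties will be used:

- (F1) If $|y-x|\le\rho$, then $F^\beta(y)+\rho\mathbb B\subset F^{\beta+\rho}(x)$.
- (F2) If $y_i\to x$, $\beta_i\to0$ and $f_i\in F^{\beta_i}(y_i)$, then $\operatorname{dist}(f_i,F(x))\to0$.

The following is our hypothesis on the noise.

**Assumption 2.** There exist random vectors $z_k$, a number $p>1$, a nondecreasing function $\gamma:\mathbb R_{\ge0}\to\mathbb R_{>0}$, and deterministic nonnegative sequences $\delta_k\to0$ and $\beta_k\to0$ such that, almost surely,

$$|z_k-x_k|\le\delta_k,\qquad \sum_k h_{k+1}\delta_k^{p-1}<\infty,\tag{3a}$$

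$$\mathbb E\big[|\hat f_{k+1}|\,\big|\,z_k\big]\le\gamma(|z_k|),\tag{3b}$$

$$f_k:=\mathbb E\big[\hat f_{k+1}\,\big|\,z_k\big]\in F^{\beta_k}(z_k),\tag{3c}$$

and, for each $r>0$,

$$\sum_k\mathbb E\big[\min\{|\Delta_k|,|\Delta_k|^p\}\,\mathbf 1(|z_k|\le r)\big]<\infty.\tag{3d}$$

□

The conditional mean in (3c) is well defined because, by (3b), $\hat f_{k+1}$ is integrable on each event $\{|z_k|\le r\}$. Assumption 2 involves only the law of $(z_k,x_k,x_{k+1})$ for each $k$. It is preserved when $p$ is increased.

The main special case is

$$\mathbb E\big[\hat f_{k+1}\,\big|\,x_k\big]\in F(x_k),\qquad \mathbb E\big[|\hat f_{k+1}|^p\,\big|\,x_k\big]\le\gamma(|x_k|).\tag{4}$$

If (4) holds and $\sum h_k^p<\infty$, then Assumption 2 holds with $z_k=x_k$, $\delta_k=\beta_k=0$, and $1+\gamma$ in place of $\gamma$. Assumption 4 of Teel et al. (2025) imposes (4) with $p=2$ and with conditioning on the whole past. It implies (4) by the tower property, since $F(x_k)$ is closed and convex.

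Other choices of $z_k$ are useful when the exact value of $x_k$ encodes much of the past. For instance, let $h_k=1/k$, let the $\hat f_k$ be uniformly bounded, and let $z_k$ be $x_k$ rounded to a grid of mesh $(\log(k+2))^{-\varepsilon}$, where $\varepsilon>0$. Then (3a), (3b) and (3d) hold for $p>1+1/\varepsilon$. The remaining condition (3c) concerns only the average update over each grid cell.

The next lemma takes the place of the theorem of Robbins and Siegmund (1971).

**Lemma 1.** Let Assumption 2 hold. Let $V:\mathbb R^n\to\mathbb R_{\le0}$ be $C^1$ and $w:\mathbb R^n\to\mathbb R_{\ge0}$ be continuous, both with compact support. Suppose that for each $\eta>0$ there exists $C_\eta$ such that

$$|\nabla V(x)-\nabla V(z)|\le\eta\,w(z)+C_\eta|x-z|^{p-1}\qquad\forall x,z\in\mathbb R^n.\tag{5}$$

Then, for each $\eta>0$,

$$\sup_N\sum_{k<N}h_{k+1}\,\mathbb E\big[-\langle\nabla V(z_k),f_k\rangle-\eta\,w(z_k)\big]<\infty.\tag{6}$$

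**Proof.** Choose $r$ so that $r\mathbb B$ contains $\operatorname{supp}w$ and $\operatorname{supp}V+(\sup_k\delta_k)\mathbb B$. We claim that, for some constant $C$,

$$\begin{aligned}V(x_{k+1})-V(x_k)\le{}&\langle\nabla V(z_k),\Delta_k\rangle+\frac{\eta}{\gamma(r)}w(z_k)|\Delta_k|\\&+C\big(\delta_k^{p-1}|\Delta_k|+\min\{|\Delta_k|,|\Delta_k|^p\}\big)\mathbf 1(|z_k|\le r).\end{aligned}\tag{7}$$

If $|z_k|>r$, the right-hand side vanishes and $V(x_k)=0\ge V(x_{k+1})$. If $|z_k|\le r$, write

$$V(x_{k+1})-V(x_k)=\int_0^1\langle\nabla V(x_k+s\Delta_k),\Delta_k\rangle\,ds.$$

Since $\nabla V$ is bounded, (5) remains true with $\min\{1,|x-z|^{p-1}\}$ in place of $|x-z|^{p-1}$, after $C_\eta$ is enlarged. Apply it with $x=x_k+s\Delta_k$, $z=z_k$, and $\eta/\gamma(r)$ in place of $\eta$. Then (7) follows from

$$\min\{1,(\delta_k+|\Delta_k|)^{p-1}\}\le2^{p-1}\big(\delta_k^{p-1}+\min\{1,|\Delta_k|^{p-1}\}\big).$$

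Take expectations in (7), conditioning first on $z_k$. By (3b) and (3c), the first two terms on the right contribute at most $h_{k+1}\mathbb E[\langle\nabla V(z_k),f_k\rangle+\eta w(z_k)]$. The expectations of the last term are summable by (3a), (3b) and (3d). The left-hand side telescopes and $V$ is bounded, so (6) follows. ■

## 3. LYAPUNOV CONDITIONS THAT RULE OUT DIVERGENCE

This section gives two sufficient conditions for

$$\mathbb P(|x_k|\to\infty)=0.\tag{8}$$

Under the hypotheses of Theorem 2 below, (8) is equivalent to almost sure boundedness.

The first condition is Assumption 1 of Teel et al. (2025), normalized as in their Lemma 2, with conditioning on $x_k$ only.

**Proposition 1.** Let $V:\mathbb R^n\to\mathbb R_{\ge0}$ be $C^1$ with a globally Lipschitz gradient and bounded sublevel sets. If $\sum h_k^2<\infty$ and, almost surely,

$$\mathbb E\big[|\hat f_{k+1}|^2\,\big|\,x_k\big]\le V(x_k),\qquad\big\langle\nabla V(x_k),\mathbb E[\hat f_{k+1}\,|\,x_k]\big\rangle\le0,$$

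then (8) holds.

**Proof.** Let $L$ be a Lipschitz constant of $\nabla V$ and set $\lambda_k:=1+Lh_{k+1}^2/2$. Taylor's inequality gives $\mathbb E[V(x_{k+1})\,|\,x_k]\le\lambda_kV(x_k)$. For $c>0$, the function $\theta(s):=\min\{s/c,1\}$ is concave and nondecreasing, and $\theta(\lambda_ks)\le\lambda_k\theta(s)$. By Jensen's inequality, $\mathbb E\,\theta(V(x_{k+1}))\le\lambda_k\mathbb E\,\theta(V(x_k))$. Fatou's lemma now gives

$$\mathbb P(|x_k|\to\infty)\le\liminf_k\mathbb P(V(x_k)\ge c)\le\Big(\prod_k\lambda_k\Big)\mathbb E\min\{V(x_0)/c,1\}.$$

The product is finite, and the last expectation tends to zero as $c\to\infty$. ■

The second condition places no restriction on the growth of $F$, of $\gamma$, or of the Lyapunov function.

**Theorem 1.** Let Assumption 1 hold. Suppose that a smooth, radially unbounded $U:\mathbb R^n\to\mathbb R_{\ge0}$ and a number $c_0$ satisfy $\langle\nabla U(x),f\rangle<0$ whenever $U(x)\ge c_0$ and $f\in F(x)$. For every $p>1$ and nondecreasing $\gamma$, there is a nonincreasing sequence $\{h_k\}$, with $\sum h_k=\infty$ and $\sum h_k^p<\infty$, such that every sequence satisfying (1) and (4) satisfies (8).

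**Proof.** Let $s:=\min\{p,2\}$. By (4), the conditional moments of $|\hat f_{k+1}|$ of orders $1$ and $s$ are at most $1+\gamma(|x_k|)$. We choose the step sizes in blocks $k_j<k\le k_{j+1}$, with $k_1=0$. None of the choices will depend on the sequence $\{x_k\}$. Write $\pi_j:=\mathbb P(|x_0|>j)$.

Suppose that $h_1,\dots,h_{k_j}$ have been chosen. By Markov's inequality,

$$\mathbb P(|x_{k+1}|>r+\rho)\le\mathbb P(|x_k|>r)+h_{k+1}(1+\gamma(r))/\rho.$$

Applying this $k_j$ times, starting from $r=j$, yields $c_j\ge c_0+1$ such that

$$\mathbb P(U(x_{k_j})>c_j)\le\pi_j+1/j.\tag{9}$$

Choose a smooth nondecreasing $g:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,c_0]$ and $1$ on $[c_j+2,\infty)$, and satisfies

$$g'>0\text{ on }[c_0+1,c_j+1],\qquad g(c_j)\le1/j,\qquad g(c_j+1)\ge1/2.$$

Let $G:=g\circ U$ and $S:=\{c_0+1\le U\le c_j+1\}$. The graph of $F$ over $S$ is compact, so there is $a\in(0,1]$ with $\langle\nabla G(x),f\rangle\le-a\mathbf 1(x\in S)$ for all $x$ and $f\in F(x)$. The gradient $\nabla G$ is Lipschitz and bounded, and $G$ is maximal where $U>c_j+2$. Hence, for some $C$,

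$$G(x+v)\le G(x)+\langle\nabla G(x),v\rangle+C|v|^s\,\mathbf 1(U(x)\le c_j+2).$$

By (4) there is then a constant $C'$ such that

$$\mathbb E\,G(x_{k+1})\le\mathbb E\,G(x_k)-ah_{k+1}\mathbb P(x_k\in S)+C'h_{k+1}^s.\tag{10}$$

Let block $j$ consist of $N$ steps of size $h=j/(aN)$. Take $N$ so large that $h$ does not exceed the earlier step sizes, $C'Nh^s\le1/j$, and $Nh^p\le2^{-j}$. Since $Nh\ge1$, the resulting sequence has the required summability properties.

By (9), $\mathbb E\,G(x_{k_j})\le\pi_j+2/j$. By (10), $\mathbb E\,G(x_k)\le\pi_j+3/j$ for $k_j\le k<k_{j+1}$, and so

$$\mathbb P(U(x_k)>c_j+1)\le2\pi_j+6/j$$

for these $k$. Summing (10) over the same indices shows that one of them satisfies $\mathbb P(x_k\in S)\le2/j$. For that index, $\mathbb P(U(x_k)\ge c_0+1)\le2\pi_j+8/j$. This bound tends to zero as $j\to\infty$, and Fatou's lemma gives (8). ■

No single sequence of step sizes serves all inclusions. Given $\{h_k\}$, choose a continuous scalar $F$ with $xF(x)<0$ for $x\ne0$ and $F((-2)^k)=-3(-2)^k/h_{k+1}$. Then $x_k=(-2)^k$ is a noise-free approximation.

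## 4. RECURRENCE PROPERTIES OF DIFFERENTIAL INCLUSIONS

### 4.1 Chain recurrence and Morse decompositions

**Assumption 3.** The inclusion (2) has a global attractor, that is, a nonempty, compact, weakly backward invariant and globally asymptotically stable set $\mathcal A$. □

This follows from the hypotheses on (2) in Teel et al. (2025); see their Proposition 1.

A point $y\in\mathcal A$ is *chain recurrent* if, for all $\rho,T>0$, there exist points $y=y_0,\dots,y_m=y$ with $m\ge1$, times $t_i\ge T$, and solutions $\phi_i$ of (2) in $\mathcal A$ such that

$$\phi_i(0)=y_i,\qquad|\phi_i(t_i)-y_{i+1}|\le\rho\qquad(0\le i<m).$$

These points form a nonempty compact set $\mathcal R$.

The Omega-limit set of a set $K$ consists of all limits of $\phi_i(t_i)$, where the $\phi_i$ are solutions from $K$ and $t_i\to\infty$. A compact $A\subset\mathcal A$ is an attractor in $\mathcal A$ if it is the Omega-limit set of one of its neighborhoods relative to $\mathcal A$. Its dual $A^*$ consists of the points of $\mathcal A$ whose Omega-limit set is not contained in $A$. Nested attractors $\emptyset=A_0\subset\dots\subset A_\ell=\mathcal A$ determine a *Morse decomposition* $\mathcal M$, with Morse sets $A_i\cap A_{i-1}^*$. The union of the Morse sets is denoted $\mathcal D_{\mathcal M}$.

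**Proposition 2.** Let Assumptions 1 and 3 hold.

(a) The set $\mathcal R$ is the intersection of the sets $\mathcal D_{\mathcal M}$ over all Morse decompositions.

(b) For each $\mathcal M$, there exist a smooth, radially unbounded $U:\mathbb R^n\to\mathbb R_{\ge0}$ that is constant on each Morse set, and a continuous $W\ge0$ that is positive outside $\mathcal D_{\mathcal M}$, such that $\langle\nabla U(x),f\rangle\le-W(x)$ for all $x$ and $f\in F(x)$.

Part (a) goes back to Conley (1978). For inclusions, see Li (2007, Theorem 6.12) and Goebel (2023, Proposition 11), as discussed in Teel et al. (2025, Section 4.2). Part (b) is Theorem 1.1 of Li and Wang (2012).

The next lemma converts these functions into ones to which Lemma 1 applies.

**Lemma 2.** Let Assumptions 1 and 3 hold, and let $y\notin\mathcal R$ and $p\ge2$. There exist $\bar\beta>0$ and functions $V,w$ with the properties required in Lemma 1 such that $w(y)>0$ and

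$$\langle\nabla V(z),f\rangle\le-w(z)\qquad\forall z\in\mathbb R^n,\ f\in F^{\bar\beta}(z).\tag{11}$$

**Proof.** Choose $\mathcal M$ with $y\notin\mathcal D_{\mathcal M}$, and let $U_0,W$ be given by Proposition 2(b). Let $\psi\ge0$ be smooth, with $\psi(y)=1$ and with compact support disjoint from $\mathcal D_{\mathcal M}$. For all small $t>0$, the function $U:=U_0+t\psi$ satisfies $\langle\nabla U(x),f\rangle\le-W(x)/2$ for all $x$ and $f\in F(x)$.

The set $U(\mathcal D_{\mathcal M})$ is finite and independent of $t$. We can therefore fix $t$ and $a<U(y)<b$ so that $[a,b]$ does not meet it. The compact set $S:=\{a\le U\le b\}$ is then disjoint from $\mathcal D_{\mathcal M}$. By compactness and (F2), there are $\alpha,\bar\beta>0$ such that $\langle\nabla U(z),f\rangle\le-\alpha$ for all $z\in S$ and $f\in F^{\bar\beta}(z)$.

Let $q:=p-1$, $d(s):=(s-a)_+(b-s)_+$ and $D:=d\circ U$, and define

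$$V(x):=-\int_{U(x)}^\infty d(s)^q\,ds,\qquad w:=\alpha D^q.$$

Both functions have compact support, $V\le0$, and $w(y)>0$. Since $\nabla V=D^q\nabla U$, (11) holds.

To verify (5), let $H$ be a smooth, compactly supported vector field that equals $\nabla U$ on $S$. Then $\nabla V=D^qH$, so

$$|\nabla V(x)-\nabla V(z)|\le|D(x)^q-D(z)^q|\,|H(x)|+D(z)^q\,|H(x)-H(z)|.$$

For each $\eta>0$ there is $C$ such that

$$|v^q-u^q|\le\eta u^q+C|v-u|^q\quad(u,v\ge0),\qquad|H(x)-H(z)|\le\eta+C|x-z|^q.$$

The first bound follows by separating the cases $|v-u|\le\theta u$ and $|v-u|>\theta u$ for small $\theta>0$. The second holds because $H$ is bounded and uniformly continuous. Since $D$ is bounded and globally Lipschitz, (5) follows. ■

Through the points of $\mathcal R$, on the other hand, there are periodic approximate solutions.

**Lemma 3.** Let Assumptions 1 and 3 hold. For each $y\in\mathcal R$ and $\rho>0$, there is a periodic Lipschitz curve $\Gamma:\mathbb R\to\mathcal A+\rho\mathbb B$ with $\Gamma(0)=y$ and $\dot\Gamma\in F^\rho(\Gamma)$ almost everywhere.

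**Proof.** Take a chain from $y$ to $y$ with $T=1$. Concatenate the curves

$$t\mapsto\phi_i(t)+(t/t_i)\big(y_{i+1}-\phi_i(t_i)\big),\qquad0\le t\le t_i,$$

and extend periodically. The correction to $\phi_i$ and its derivative both have norm at most $\rho$. ■

### 4.2 Invariant measures

As in Faure and Roth (2013), a probability measure $\mu$ is *invariant* if it is the law of $Z(0)$ for a stationary process $\{Z(t)\}_{t\in\mathbb R}$ whose paths solve (2). We need the following form of the superposition principle.

**Proposition 3.** (Bianchi and Rios-Zertuche, 2021, Theorem 3.2 and Remark 3.6) Let Assumption 1 hold, and let $\nu$ be a compactly supported probability measure on the graph of $F$. If $\int\langle\nabla\varphi(z),f\rangle\,d\nu(z,f)=0$ for every smooth $\varphi:\mathbb R^n\to\mathbb R$, then the first marginal of $\nu$ is invariant.

## 5. CONVERGENCE OF THE STOCHASTIC APPROXIMATION

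We can now state the main result.

**Theorem 2.** Suppose that Assumptions 1–3 hold and $\sum h_k=\infty$. Then:

(a) For every compact set $K$ disjoint from $\mathcal R$,

$$\mathbb E\sum_k\big(h_{k+1}+|\Delta_k|\big)\mathbf 1(x_k\in K)<\infty.\tag{12}$$

(b) Almost surely, either $|x_k|\to\infty$ or $\operatorname{dist}(x_k,\mathcal R)\to0$. In the second case, the set of accumulation points of $\{x_k\}$ is connected.

The proof bounds the expected time spent near a point outside $\mathcal R$, and then uses (3b) to turn time into length. A path with finite length in a ball cannot keep returning to the center unless it eventually stays in the ball, and staying takes infinite time.

**Proof.** (a) We may assume that $p\ge2$. Given $y\notin\mathcal R$, take $V,w,\bar\beta$ from Lemma 2. For all large $k$ we have $\beta_k\le\bar\beta$, so $-\langle\nabla V(z_k),f_k\rangle\ge w(z_k)$ by (3c) and (11). Lemma 1 with $\eta=1/2$ gives

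$$\sum_kh_{k+1}\mathbb E\,w(z_k)<\infty.$$

Choose $\rho>0$ so that $K':=K+\rho\mathbb B$ is disjoint from $\mathcal R$. By compactness, a finite sum of such functions $w$ has a positive lower bound on $K'$. Hence $\sum h_{k+1}\mathbb P(z_k\in K')<\infty$. If $K'\subset r\mathbb B$, then (3b) gives

$$\mathbb E\big[|\Delta_k|\mathbf 1(z_k\in K')\big]\le\gamma(r)\,h_{k+1}\mathbb P(z_k\in K').$$

Once $\delta_k\le\rho$, the event $\{x_k\in K\}$ is contained in $\{z_k\in K'\}$. The finitely many earlier terms of (12) are finite by (3a) and (3b). This proves (a).

(b) Apply (a) to a countable exhaustion of $\mathbb R^n\setminus\mathcal R$ by compact sets, and apply (3d) with integer $r$. Almost every sample path then has two properties:

- the sum in (12) is finite for every compact $K$ disjoint from $\mathcal R$;
- $\Delta_k\mathbf 1(|x_k|\le r)\to0$ for every $r$.

Fix such a path, and suppose that it has an accumulation point $y\notin\mathcal R$. Choose $\rho>0$ so that $K:=y+2\rho\mathbb B$ is disjoint from $\mathcal R$. There is an index $m$ with

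$$|x_m-y|\le\rho,\qquad\sum_{k\ge m}|\Delta_k|\mathbf 1(x_k\in K)\le\rho.$$

If $x_m,\dots,x_{k-1}\in K$, then $|x_k-x_m|\le\rho$, so $x_k\in K$. By induction, $x_k\in K$ for all $k\ge m$. Then $\sum h_{k+1}\mathbf 1(x_k\in K)=\infty$, a contradiction. Thus all accumulation points lie in $\mathcal R$.

Next, choose $r$ with $\mathcal R\subset\{|x|<r\}$. The compact shell $\{r\le|x|\le r+1\}$ contains no accumulation point, so it is visited finitely often. Also, $|\Delta_k|<1$ for all large $k$ with $|x_k|\le r$. Hence, for large $k$, $|x_k|<r$ implies $|x_{k+1}|<r$.

If $|x_k|\not\to\infty$, the path has an accumulation point, which lies in $\mathcal R$. Then $|x_k|<r$ infinitely often, and therefore for all large $k$. The path is thus bounded and converges to $\mathcal R$. Its increments tend to zero, so its set of accumulation points is connected. ■

**Corollary 1.** Let Assumptions 1 and 3 hold, and let $p>1$ and a nondecreasing $\gamma$ be given.

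(a) Suppose that (4) holds, $\sum h_k=\infty$ and $\sum h_k^p<\infty$. If $\liminf_k|x_k|<\infty$ almost surely, or if the hypotheses of Proposition 1 hold, then $\operatorname{dist}(x_k,\mathcal R)\to0$ almost surely.

(b) There is a deterministic nonincreasing sequence $\{h_k\}$, depending only on $F$, $p$ and $\gamma$, for which every sequence satisfying (1) and (4) converges to $\mathcal R$ almost surely.

**Proof.** Part (a) follows from Theorem 2 and Proposition 1. For (b), apply Theorem 1 with any $U$ from Proposition 2(b) and $c_0>\max_{\mathcal A}U$, and then apply Theorem 2. ■

Since $\mathcal R\subset\mathcal D_{\mathcal M}$ for every $\mathcal M$, part (a) with $p=2$ contains Theorem 2 and Corollary 1 of Teel et al. (2025). The next example shows that the conclusions of the ODE method can fail under (4).

**Example 1.** Identify $\mathbb R^2$ with $\mathbb C$ and let

$$F(x):=\{(i+s)x:s\in\operatorname{Sign}(1-|x|)\},\qquad\operatorname{Sign}(0):=[-1,1].$$

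The global attractor is the closed unit disc, and $\mathcal R$ consists of the origin and the unit circle. The origin is the only equilibrium.

Fix $\varepsilon\in(0,1)$ and nonsummable, square summable step sizes $h_k\le\varepsilon$. Set $\theta_k:=\arcsin(h_k/\varepsilon)$. Let $x_0$ be uniform on the circle, and let $B\in\{0,1\}$ be independent of $x_0$ with $\mathbb P(B=1)=\varepsilon$. Define $x_{k+1}:=e^{iB\theta_{k+1}}x_k$. Each $x_k$ is uniform on the circle and independent of $B$, so

$$\mathbb E[\hat f_{k+1}\,|\,x_k]=\frac{\varepsilon(e^{i\theta_{k+1}}-1)}{h_{k+1}}x_k=\Big(i-\tan\frac{\theta_{k+1}}2\Big)x_k\in F(x_k).$$

Also, $|\hat f_{k+1}|\le\sqrt2/\varepsilon$, so (4) holds. With probability $1-\varepsilon$, the sequence is constant at a point that is not an equilibrium. Its limit set is then neither invariant nor internally chain transitive. □

## 6. THE LAW OF THE LIMIT SET

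This section identifies the property that replaces internal chain transitivity.

Let $\mathcal K$ be the compact metric space of nonempty compact subsets of $\mathcal R$, with the Hausdorff distance. Write $\mathcal L$ for the set of accumulation points of $\{x_k\}$. A random pair $(\Lambda,\zeta)\in\mathcal K\times\mathcal R$ is called an *invariant pair* if, almost surely, $\Lambda$ is connected and contains $\zeta$, and if the law of $\zeta$ is invariant.

**Theorem 3.** Suppose that Assumptions 1 and 3 hold and $\sum h_k=\infty$.

(a) If $\{x_k\}$ satisfies Assumption 2 and is almost surely bounded, then there is an invariant pair $(\Lambda,\zeta)$ such that $\Lambda$ has the law of $\mathcal L$.

(b) Suppose also that $\sum h_k^p<\infty$ for some $p>1$. Let $(\Lambda,\zeta)$ be an invariant pair and let $\varepsilon\in(0,1)$. On an extension of the probability space, there is a sequence that satisfies Assumption 2 with $z_k=x_k$, has uniformly bounded $x_k$ and $\hat f_k$, and satisfies $\mathbb P(\mathcal L=\Lambda)\ge(1-\varepsilon)^2$.

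Part (b) uses the vanishing bias $\beta_k$ allowed in (3c). No converse is claimed for exactly unbiased sequences.

**Proof (of Theorem 3(a)).** By Theorem 2, $\mathcal L$ is almost surely a connected element of $\mathcal K$. It is measurable, being the Hausdorff limit of the closures of the tails of the sequence. Define

$$\nu_N:=\frac1{\tau_N}\sum_{k<N}h_{k+1}\operatorname{Law}(\mathcal L,z_k,f_k),\qquad\Sigma:=\{(K,z,f):K\in\mathcal K,\ z\in K,\ f\in F(z)\}.$$

The set $\Sigma$ is compact. By (3a), (3c) and (F2), the distance from $(\mathcal L,z_k,f_k)$ to $\Sigma$ tends to zero almost surely. Since $\tau_N\to\infty$, the $\nu_N$-measure of every neighborhood of $\Sigma$ tends to one. Hence a subsequence of $\{\nu_N\}$ converges weakly to a probability measure $\nu$ on $\Sigma$. Its first marginal is the law of $\mathcal L$.

Let $\varphi$ be smooth. Subtracting a large constant and multiplying by a cutoff function produces a smooth, compactly supported $V\le0$ with $\nabla V=\nabla\varphi$ on $\mathcal R$. Let $w:\mathbb R^n\to[0,1]$ be continuous and compactly supported, with $w=1$ on $\operatorname{supp}V+\mathbb B$.

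These functions satisfy (5). For $z\in\operatorname{supp}V+\mathbb B$, this holds because $\nabla V$ is bounded and uniformly continuous. For other $z$, the left-hand side of (5) is bounded and vanishes unless $|x-z|>1$.

Dividing the sums in (6) by $\tau_N$ gives, for every $\eta>0$,

$$\liminf_N\int\langle\nabla V(z),f\rangle\,d\nu_N\ge-\eta.$$

The integrand is continuous. By (3b), it is bounded on a set that carries $\nu$ and all the $\nu_N$. Passing to the limit yields $\int\langle\nabla\varphi(z),f\rangle\,d\nu\ge0$, and applying this to $-\varphi$ yields equality. By Proposition 3, the first two coordinates form an invariant pair under $\nu$. ■

The construction for part (b) extends Example 1. With high probability the process rests at $\zeta$. With small probability it follows a stationary solution at high speed, which restores the correct mean velocity. The resting process makes rare tours of $\Lambda$. Their effect on the conditional mean is negligible because of a third component, which follows the curves of Lemma 3 and is much more likely than a tour at every location.

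**Proof (of Theorem 3(b)).** Let $M\ge1$ bound $|f|$ for all $f\in F^1(x)$ and $x\in\mathcal A+\mathbb B$. For $j\ge1$, let $\rho_j:=1/j$ and $m_j:=\varepsilon2^{-j}$. Choose a finite set $N_j\subset\mathcal R$ with $\mathcal R\subset N_j+\rho_j\mathbb B$.

*Step 1: tours.* Consider the points of $N_j$ within distance $\rho_j$ of $\Lambda$, and join two of them when their distance is at most $2\rho_j$. The closed $\rho_j$-balls around these points cover the connected set $\Lambda$, and each of them meets it. Hence the graph is connected.

Starting from $\zeta$, move to a nearest point of $N_j$, traverse a spanning tree of the graph in depth-first order, and return to $\zeta$. Move along segments at unit speed, and rest at $\zeta$ at the end. This defines a $1$-Lipschitz loop on $[0,\ell_j]$, where $\ell_j:=4|N_j|$, which we call the $j$-th tour.

The tour stays in $\Lambda+2\rho_j\mathbb B$ and passes within $\rho_j$ of each point of $\Lambda$. Breaking ties by a fixed ordering of $N_j$ makes it a measurable function of $(\Lambda,\zeta)$.

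*Step 2: periodic curves.* For each $y\in N_j$, take a curve from Lemma 3 with $\rho=\rho_j$. Let $T_j$ bound the periods of these curves. Define a random curve $Q_j$ by choosing $y\in N_j$ uniformly and shifting its curve by a time that is uniform over one period. The law of $Q_j(t)$ does not depend on $t$. Each curve spends a positive fraction of its period within $\rho_j$ of its point $y$, so there is $c_j\in(0,1]$ with

$$\mathbb P(|Q_j(t)-x|\le2\rho_j)\ge c_j\qquad\forall x\in\mathcal R.\tag{13}$$

*Step 3: schedule.* Choose $D_j$ so large that

$$\eta_j:=\frac{\ell_j+1}{D_j}\le\frac{m_jc_j}{5^n\,j}.\tag{14}$$

In particular, $\eta_j\le1/(2j)$. Set

$$s_1:=0,\qquad u_j:=s_j+D_j+\ell_j+2,\qquad s_{j+1}:=u_j+T_j+1.$$

Let $\Theta$ be uniform on $[0,1]$. Let $I_j$ be the closed interval of length $\ell_j$ that begins at $s_j+1+D_j\Theta$, so that $I_j\subset[s_j+1,u_j-1]$.

Let $\rho(\cdot)$ be the continuous function that equals $\rho_j$ on $[s_j,u_j]$ and is affine on $[u_j,s_{j+1}]$. On $[s_j,\infty)$, both $\rho$ and $|\dot\rho|$ are at most $\rho_j$.

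Now modify $Q_j$. At the first time $t\ge u_j$ at which it is at its point $y$, let it switch to a fixed solution of (2) from $y$. That solution stays in $\mathcal A$, and the switch occurs before $s_{j+1}$. Thus (13) still holds for $t\le u_j$ and, for all $i$ and $j$,

$$\dot Q_i(t)\in F^{\rho_j}(Q_i(t))\qquad\text{for almost all }t\ge s_j.\tag{15}$$

*Step 4: the sequence.* Let $Z$ be a stationary solution of (2) such that $Z(0)$ has the law of $\zeta$. Its paths lie in $\mathcal R$ almost surely. Let $\xi$ be uniform on $\mathbb B$, and let $J$ be a label with

$$\mathbb P(J=\mathrm{rest})=(1-\varepsilon)^2,\qquad\mathbb P(J=\mathrm{run})=\varepsilon(1-\varepsilon),\qquad\mathbb P(J=j)=m_j\quad(j\ge1).$$

Take $(\Lambda,\zeta)$, $Z$, $\Theta$, $\xi$, $J$ and the $Q_j$ to be independent. Define $Y$ as follows.

- If $J=\mathrm{rest}$, then $Y$ performs the $j$-th tour during $I_j$, for every $j$, and equals $\zeta$ at all other times.
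- If $J=\mathrm{run}$, then $Y(t):=Z(t/\varepsilon)$.
- If $J=j$, then $Y:=Q_j$.

Let $\kappa:=5$ if $J$ is an integer and $\kappa:=1$ otherwise, and set

$$X(t):=Y(t)+\kappa\rho(t)\xi,\qquad x_k:=X(\tau_k).$$

The paths of $X$ are uniformly bounded and uniformly Lipschitz. Hence $x_k$ and $\hat f_k$ are uniformly bounded, and (3a), (3b) and (3d) hold with $z_k=x_k$. On $\{J=\mathrm{rest}\}$, the limit set of $X$ is $\Lambda$ by Step 1. Since $h_k\to0$ and $\tau_k\to\infty$, we also have $\mathcal L=\Lambda$ on that event.

*Step 5: the conditional mean.* It remains to verify (3c). For the finitely many $k$ with $h_{k+1}>1$, it holds with a large $\beta_k$. Fix any other $k$, write $t:=\tau_k$ and $h:=h_{k+1}$, and let $j$ satisfy $s_j\le t<s_{j+1}$. Put

$$v:=\frac{Y(t+h)-Y(t)}h,\qquad b:=6\rho_j+\frac{Mh}\varepsilon.$$

Then $|\hat f_{k+1}-v|\le5\rho_j$.

Let $E$ be the event that some $I_i$ meets $[t,t+h]$. It depends only on $\Theta$, and only $i=j$ is possible. Thus $\eta:=\mathbb P(E)\le\eta_j$, and $\eta=0$ unless $t\le u_j$. Partition the probability space into

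$$G_1:=\{J=\mathrm{run}\}\cup(\{J=\mathrm{rest}\}\setminus E),\quad G_2:=\{J\text{ is an integer}\},\quad G_3:=\{J=\mathrm{rest}\}\cap E.$$

First consider $G_1$. If $J=\mathrm{run}$, then $\varepsilon v$ is an average of $\dot Z$ over an interval of length $h/\varepsilon$. Hence $|\varepsilon v|\le M$ and, by (F1), $\varepsilon v\in F^b(x_k)$. On the other part of $G_1$, $v=0$. Conditionally on either part, $x_k$ has the law of $\zeta+\rho(t)\xi$. The two parts have probabilities $\varepsilon(1-\varepsilon)$ and $(1-\varepsilon)^2(1-\eta)$. Therefore

$$\mathbb E[v\,|\,x_k,G_1]=\frac{\mathbb E[\varepsilon v\,|\,x_k,J=\mathrm{run}]}{1-(1-\varepsilon)\eta}\in F^b(x_k)+\frac Mj\mathbb B.\tag{16}$$

Next consider $G_2\cup G_3$, where $|v|\le M$. On $G_2$, (15) and (F1) give $v\in F^b(x_k)$. If $G_3$ has positive probability, then $t\le u_j$ and $\rho(t)=\rho_j$. In that case the measure $\mathbb P(x_k\in\cdot\,,G_3)$ is carried by $\mathcal R+3\rho_j\mathbb B$ and has a Lebesgue density of at most

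$$\eta_j/\operatorname{vol}(\rho_j\mathbb B).$$

On the same set, by (13), the measure $\mathbb P(x_k\in\cdot\,,J=j)$ has a density of at least

$$m_jc_j/\operatorname{vol}(5\rho_j\mathbb B).$$

By (14), the ratio of these two bounds is at most $1/j$. So in all cases $\mathbb P(G_3\,|\,x_k,G_2\cup G_3)\le1/(j+1)$, and hence

$$\mathbb E[v\,|\,x_k,G_2\cup G_3]\in F^b(x_k)+\frac{2M}j\mathbb B.\tag{17}$$

By convexity and (F1), the inclusions (16) and (17) give (3c) with $\beta_k:=b+(2M+5)/j$. As $k\to\infty$, we have $j\to\infty$ and $h\to0$, so $\beta_k\to0$. ■

Theorem 3 determines the best possible probability of a prescribed limit set.

**Corollary 2.** Let Assumptions 1 and 3 hold, and fix step sizes with $\sum h_k=\infty$ and $\sum h_k^p<\infty$ for some $p>1$. Let $C$ be nonempty and compact. The supremum of $\mathbb P(\mathcal L=C)$, over all almost surely bounded sequences satisfying Assumption 2, equals

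$$\sup\{\mu(C):\mu\text{ is invariant and }\mu(\mathcal R)=1\}$$

if $C$ is a connected subset of $\mathcal R$, and equals zero otherwise.

**Proof.** The second case follows from Theorem 2. In the first case, Theorem 3(a) gives $\mathbb P(\mathcal L=C)=\mathbb P(\Lambda=C)\le\mathbb P(\zeta\in C)$. Conversely, let $\zeta$ have an invariant law $\mu$ on $\mathcal R$. Set $\Lambda:=C$ if $\zeta\in C$ and $\Lambda:=\{\zeta\}$ otherwise. This is an invariant pair, so Theorem 3(b) gives a sequence with $\mathbb P(\mathcal L=C)\ge\mu(C)-2\varepsilon$. ■

For the inclusion in Example 1 and a closed arc $C$ of the unit circle of length $\theta$, the supremum is $\theta/(2\pi)$.

## REFERENCES

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, 1–68. Springer.

Benaïm, M., Hofbauer, J., and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44(1), 328–348.

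Berman, J. (1976). An example of a weak martingale. *Ann. Probab.*, 4(1), 107–108.

Bertsekas, D.P. and Tsitsiklis, J.N. (2000). Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10(3), 627–642.

Bianchi, P. and Rios-Zertuche, R. (2021). A closed-measure approach to stochastic approximation. arXiv:2112.05482, version of December 2023.

Chen, H.F. and Zhu, Y.M. (1986). Stochastic approximation procedures with randomly varying truncations. *Sci. Sinica Ser. A*, 29, 914–926.

Conley, C. (1978). *Isolated Invariant Sets and the Morse Index*. CBMS Regional Conference Series in Mathematics, 38. Amer. Math. Soc.

Faure, M. and Roth, G. (2013). Ergodic properties of weak asymptotic pseudotrajectories for set-valued dynamical systems. *Stoch. Dyn.*, 13(1).

Goebel, R. (2023). A direct proof of Conley's decomposition for well-posed hybrid inclusions. *Systems Control Lett.*, 180.

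Goebel, R.K. and Teel, A.R. (2026). Chain transitivity in generalized hybrid dynamics with application to simulation and stochastic approximation of hybrid systems. arXiv:2604.08807.

Hayes, T.P. (2005). A large-deviation inequality for vector-valued martingales. Manuscript.

Kamal, S. (2012). Stabilization of stochastic approximation by step size adaptation. *Systems Control Lett.*, 61(4), 543–548.

Kushner, H.J. and Clark, D.S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

Li, D. (2007). Morse decompositions for general dynamical systems and differential inclusions with applications to control systems. *SIAM J. Control Optim.*, 46(1), 35–60.

Li, D. and Wang, Y. (2012). Smooth Morse–Lyapunov functions of strong attractors for differential inclusions. *SIAM J. Control Optim.*, 50(1), 368–387.

Nguyen, H.H., Nguyen, Q., Nguyen, A.D., and Maguluri, S.T. (2026). Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

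Nguyen, N. and Yin, G. (2023). Stochastic approximation with discontinuous dynamics, differential inclusions, and applications. *Ann. Appl. Probab.*, 33(1), 780–823.

Ramaswamy, A. and Bhatnagar, S. (2017). A generalization of the Borkar–Meyn theorem for stochastic recursive inclusions. *Math. Oper. Res.*, 42(3), 648–661.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for nonnegative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

Teel, A.R., Goebel, R., and Sanfelice, R.G. (2025). Stochastic approximations of differential inclusions: almost sure boundedness and asymptotic convergence.

Vidyasagar, M. (2023). Convergence of stochastic approximation via martingale and converse Lyapunov methods. *Math. Control Signals Syst.*, 35, 351–374.
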